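\documentclass[12pt, draftcls, onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,latexsym}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\stm}[1]{\par\medskip\noindent{\bf #1} - }
\newcommand{\prf}{\par\noindent{\bf Proof} - }
\newcommand{\eop}{\hfill$\Box$\par}

\title{\LARGE \bf Stabilization Over TCP-like Erasure Networks:\\
Nested Cuts for Two Actuators, Single Cuts for Reciprocal Links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

This note asks how unstable a linear plant may be when its commands reach several separate
actuators through a multi-hop erasure network. Garone, Sinopoli, Goldsmith and Casavola
\cite{Garone} give each actuator a direct uncoded link and express stabilizability by an LMI.
For a general network with a single receiver, Gupta et al.\ \cite{GuptaNet} show that the limit
is $|\lambda|^2\pi<1$. Here $\lambda$ is the dominant eigenvalue and $\pi$ is the largest
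probability that a cut between source and receiver fails. Conditions of the same type are exact
for two sensors \cite{GuptaSens} and for one actuator \cite{GuptaAct}. Several actuators appear
in the design method of \cite{Quevedo} and, with reliable downlinks, in \cite{Ouyang}. We know
of no counterpart of \cite{GuptaNet} for several actuators. The obstacle is that it is not enough
for a command to reach some actuator. Corrections add up in the plant, so the actuators must also
agree on who applies them.

We assume independent Bernoulli losses, a common link delay $d$, packets of unlimited size, and
reliable reports from the actuators to the controller. Arbitrary causal coding is allowed at
every node. For a network of $N$ nodes with $m$ actuators we obtain three theorems.
\begin{itemize}
\item Let the network be any directed graph, and let each unstable mode be affected by a set $I$
of at most two actuators. Then $\pi$ has to be replaced by a \emph{nested-cut probability}
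$\pi_I$. The condition $|\lambda|^2\pi_I<1$ on all modes is sufficient, and
$|\lambda|^2\pi_I<(2N)^{2/d}$ is necessary. Apart from the case of equality, this determines
exactly which of these plants can be stabilized for every delay.
\item Let the links come in opposite pairs of equal reliability, and let $m$ be arbitrary. Then
the limit on $|\lambda|^2$ is within a factor $m^{1/d}$ of the limit for the best single
actuator that affects the mode.
\item In directed networks, deciding non-stabilizability is NP-hard already for a scalar plant
with two actuators. With one actuator it is a minimum cut computation.
\end{itemize}

Arguing through indistinguishable runs is standard in the theory of coordinated attack and
consensus \cite{Gray,Halpern,Santoro,Coulouma}, and the chain in Lemma L3 is of that kind. Those
works ask whether exact agreement is possible. Here we need the mean-square error exponent under
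random losses, and the main new step is the multiscale argument of Lemmas L4 and L5. The
uncrossing of cuts used for reciprocal links goes back to \cite{GomoryHu}. Unions of two nested
directed cuts are known in combinatorial optimization as linear 3-cuts \cite{Berczi}.

\medskip
The plant is
\begin{equation}\label{plant}
x_{k+1}=Ax_k+\sum_{i=1}^m B_iu_{i,k}+w_k,\qquad y_k=Cx_k+\varepsilon_k,
\end{equation}
with $x_k\in\mathbb{R}^n$ and $(A,C)$ detectable. The vectors $x_0,w_k,\varepsilon_k$ are
independent and zero-mean Gaussian. The noise covariances are constant, and that of $w_k$ is $Q>0$.

The network is a directed graph $(V,E)$ with $N$ nodes, in which parallel links are allowed. The
controller $s$ and the actuators $a_1,\dots,a_m$ are distinct nodes, and the other nodes are
relays. For an integer $d\ge1$, slot $k$ consists of the following steps.
\begin{enumerate}
\item The controller reads $y_k$. No other node measures the plant.
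\item Every node sends a packet on each of its outgoing links.
\item The packets sent in slot $k-d+1$ fall due. The one on link $e$ is lost with probability
$q_e\in(0,1)$, independently of everything else, and is delivered otherwise.
\item Actuator $a_i$ applies $u_{i,k}$ and reports to $s$, without loss, all that it has received.
\end{enumerate}
Packets and inputs are arbitrary measurable functions of the data held by the node, which may
include an independent random seed shared by all nodes. For a star with $d=1$, the reports amount
to the acknowledgments of \cite{Garone}. The plant is \emph{stabilizable with delay $d$} if some
strategy gives $\sup_k\EE[|x_k|^2+\sum_i|u_{i,k}|^2]<\infty$.

A \emph{mode} is a pair $(\lambda,\ell)$, where $\ell\neq0$ is a complex row vector,
$\ell A=\lambda\ell$ and $|\lambda|\ge1$. The set of actuators that affect it is
$I(\ell)=\{i:\ell B_i\ne0\}$. For $X\subseteq V$, let $\partial X$ be the set of links that enter
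$X$ from outside. For $F\subseteq E$ put
\[
q(F)=\prod_{e\in F}q_e,\qquad c(F)=-\ln q(F).
\]
For a nonempty $I\subseteq\{1,\dots,m\}$, an \emph{$I$-cover} is a family $\mathcal{X}$ of node
sets with two properties:
\begin{itemize}
\item[(C1)] every member contains some $a_i$ with $i\in I$, and a member that contains $s$
contains all $m$ actuators;
\item[(C2)] for every $i\in I$, some member contains $a_i$ and not $s$.
\end{itemize}
Its \emph{core} is $Z=\bigcap_{X\in\mathcal{X}}X$. The nested-cut probability is
\begin{equation}\label{pi}
\pi_I=\max_{I\text{-covers }\mathcal{X}}\ \min_{X\in\mathcal{X}}\ q(\partial X\cup\partial Z),
\qquad \pi_\emptyset=1 .
\end{equation}
For $I=\{i\}$ a cover with one member is optimal, so we recover the quantity of \cite{GuptaNet},
\[
\pi_i=\max\{q(\partial X):a_i\in X,\ s\notin X\}.
\]

The proofs use a model of the network that does not involve the plant. A \emph{run} of length $T$
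is a sequence $\omega=(\omega_1,\dots,\omega_T)$, where $\omega_t\subseteq E$ is the set of links
that fail in round $t$. Its cost is $c(\omega)=\sum_tc(\omega_t)$. Its probability under
independent failures is denoted by $P(\omega)$.

The \emph{view} of node $v$ at time $0$ is its name, $h_v^0=v$. The view $h_v^t$ consists of
$h_v^{t-1}$ and of the pairs $(e,h_{v'}^{t-1})$ for all links $e\notin\omega_t$ from a node $v'$
to $v$. For $t\ge1$ the view $h_s^t$ also contains $h_{a_1}^t,\dots,h_{a_m}^t$. A view, or the
node that holds it, is \emph{informed} if $h_s^0$ is nested in it. We write $U_t(\omega)$ for the
set of nodes that are uninformed at time $t$. We write $S_t(\omega,\omega')$ for the set of nodes
whose view at time $t$ is the same in $\omega$ and in $\omega'$.

An \emph{$I$-rule} is a collection of real functions $g_i(h_{a_i}^T)$, $i\in I$, that vanish on
uninformed views. One should think of $g_i$ as the share of a command that $a_i$ carries out. An
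\emph{$I$-witness} is a signed measure $\mu$ on the runs of length $T$ such that
\begin{equation}\label{wit}
\sum_\omega\mu(\omega)=1,\qquad
\mu\{\omega:h_{a_i}^T(\omega)=h\}=0\quad\text{for all }i\in I\text{ and all informed }h .
\end{equation}
Its \emph{energy} is $\sum_\omega\mu(\omega)^2/P(\omega)$. Its \emph{cost} is the largest cost of
a run in its support. The unit mass on the run in which every link always fails is a witness.
We let $D_T(I)$ be the least cost of an $I$-witness of length $T$.

We begin with three elementary facts. Lemmas L1--L3 then give the necessary conditions, and
Lemmas L4--L6 give the sufficient one.

\stm{Proposition (P1)} Let $Y_t$ stand for $U_t(\omega)$ or for $S_t(\omega,\omega')$. Then:
\\ a) $Y_t\subseteq Y_{t-1}$, and every link from $V\setminus Y_{t-1}$ to $Y_t$ belongs to $\omega_t$;
\\ b) if $s\in Y_t$, then $Y_t$ contains all the actuators.
\prf The view $h_v^t$ contains $h_v^{t-1}$. It also contains $h_{v'}^{t-1}$ whenever a link from
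$v'$ to $v$ is outside $\omega_t$. If a view is uninformed, or is the same in two runs, then so
is every view contained in it. This gives a). For b), note that $s\notin U_t$, that $S_0=V$, and
that $h_s^t$ contains the views of the actuators for $t\ge1$. \eop

\stm{Proposition (P2)} There is an $I$-rule of length $T$ such that $\sum_{i\in I}g_i=1$ on every
run of cost less than $D_T(I)$.
\prf Let $\Omega$ be the set of these runs. The functions $\sum_ig_i$, restricted to $\Omega$,
form the subspace of $\mathbb{R}^\Omega$ spanned by the indicators of the informed views of the
$a_i$, $i\in I$. If the constant $1$ were not in it, some vector orthogonal to the subspace
would have sum $1$. That vector would be a witness of cost less than $D_T(I)$. \eop

\stm{Proposition (P3)} Let $\bar\pi=\max\{q(\partial X):a_1,a_2\in X,\ s\notin X\}$ and
$p=\min(\pi_1,\pi_2)$. Then
\[
\max\{\bar\pi,\ p^{3/2}\}\le\pi_{\{1,2\}}\le p .
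\]
There are networks with $\bar\pi<\pi_{\{1,2\}}<p$, and networks with $\pi_{\{1,2\}}=p^{3/2}<1$.
\prf The upper bound follows from (C2). Covers with one member give $\bar\pi\le\pi_{\{1,2\}}$.
Let $X_i$ attain $\pi_i$ and put $Z=X_1\cap X_2$. The covers $\{X_1\cup X_2\}$ and $\{X_1,X_2\}$
give
\[
\pi_{\{1,2\}}\ge q(\partial(X_1\cup X_2)),\qquad \pi_{\{1,2\}}\ge p\,q(\partial Z).
\]
The function $c(\partial X)$ is submodular, so the product of the right-hand sides is at least
$p\pi_1\pi_2\ge p^3$.

For the examples, fix $\theta\in(0,1)$ and say that a link has \emph{weight} $b$ if
$q_e=\theta^b$. Weight zero means that the link is absent. On the nodes $s,a_1,a_2,z$, give
$s\to a_i$ weight $l_i$, give $a_i\to z$ weight $j_i$, and give $z\to a_i$ weight $l_1+l_2$.
The cut $\partial X$ has weight at least $l_1+l_2$ if $X$ contains an actuator and omits $z$, or
contains both actuators and omits $s$. A cover without such members contains $\{a_1,z\}$ and
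$\{a_2,z\}$, and its core is $\{z\}$. Hence the exponents of $\theta$ in
$\pi_1,\pi_2,\pi_{\{1,2\}},\bar\pi$ are
\[
l_1+\min(l_2,j_2),\quad l_2+\min(l_1,j_1),\quad
\min\{l_1+l_2,\ \max(l_1,l_2)+j_1+j_2\},\quad l_1+l_2 .
\]
They equal $4,4,5,6$ for $(l_1,l_2,j_1,j_2)=(3,3,1,1)$, and $2,2,3,3$ for $(2,1,1,0)$. \eop

\stm{Lemma (L1)} Let $(\lambda,\ell)$ be a mode. Consider the \emph{$d$-fold network}, in which
each link is replaced by $d$ independent parallel copies. Suppose that for every $T\ge0$ it has
an $I(\ell)$-witness of length $T$ and energy at most $\Lambda^T$. If the plant is stabilizable
with delay $d$, then $|\lambda|^{2d}<\Lambda$.
\prf Take a stabilizing strategy. Let round $r$ consist of the slots $(r-1)d,\dots,rd-1$. The
losses among the packets due in a round form a set of failed links of the $d$-fold network. Put
$\zeta_r=\ell w_{rd-1}$ and $\sigma^2=\ell Q\ell^*>0$.

Fix $1\le r\le K$ and let $T=K-r$. Let $\omega$ be the run formed by rounds $r+1,\dots,K$. Let
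$\xi$ collect $x_0$, all the noises, the seed, and the losses in rounds $1,\dots,r$. Then $\xi$
is independent of $\omega$.

We claim that the data of node $v$ at the end of round $r+t$ are a function of $\xi$ and
$h_v^t(\omega)$. For $v=s$ we count the next measurement among these data. The claim holds for
$t=0$. Every packet due in a round was sent no later than the first slot of that round, so it is
a function of the sender's data at the end of the previous round. This gives the induction step
for $v\ne s$. The reports and measurements received by $s$ are functions of $\xi$ and of the data
of the actuators, whose views are contained in $h_s^t$. This gives the step for $s$.

The same induction shows more for an uninformed node. Its data are a function of its view and of
the data that the nodes other than $s$ held at the end of round $r$. The latter do not involve
$w_{rd-1}$.

Therefore
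\[
\ell x_{Kd}=\lambda^{Kd}\ell x_0+\sum_{k<Kd}\lambda^{Kd-1-k}\ell w_k
+\sum_{i\in I(\ell)}G_i\big(\xi,h_{a_i}^T(\omega)\big),
\]
where $G_i(\xi,h)$ is independent of $\zeta_r$ when $h$ is uninformed. Each $G_i(\xi,h)$ is square
integrable, because every run has positive probability. Let $\mu$ be the witness of length $T$
and put $f_r=\mu(\omega)/P(\omega)$. By (\ref{wit}), $\EE f_r=1$ and the informed views contribute
nothing to $\EE[f_rG_i\mid\xi]$. Hence
\[
\EE\big[\ell x_{Kd}\,\overline{f_r\zeta_r}\big]=\lambda^{Td}\sigma^2,\qquad
\EE|f_r\zeta_r|^2\le\sigma^2\Lambda^T .
\]
The variables $f_r\zeta_r$, $1\le r\le K$, are orthogonal, since the $\zeta_r$ are centered and
independent of each other and of the losses. Bessel's inequality yields
\[
\EE|\ell x_{Kd}|^2\ge\sigma^2\sum_{T=0}^{K-1}\big(|\lambda|^{2d}/\Lambda\big)^T .
\]
The left-hand side is bounded in $K$, which forces $|\lambda|^{2d}<\Lambda$. \eop

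\stm{Lemma (L2)} For $i\in I$, let $X_i$ contain $a_i$ and not $s$. Let $\mathcal{F}$ be the
family of all subsets of the sets
\begin{equation}\label{flag}
\partial X_{i_1}\cup\partial(X_{i_1}\cap X_{i_2})\cup\dots\cup
\partial(X_{i_1}\cap\dots\cap X_{i_p}),\qquad p\ge0,\quad i_1,\dots,i_p\in I .
\end{equation}
Then for every $T$ there is an $I$-witness of length $T$ and energy $\Lambda^T$, where
\[
\Lambda=\sum_{F\in\mathcal{F}}\ \prod_{e\in F}\frac{1-q_e}{q_e}.
\]
\prf For one round, put $\chi_e=\mathbf{1}\{e\text{ fails}\}/q_e-1$ and
$f=\sum_{F\in\mathcal{F}}\prod_{e\in F}\chi_e$. The $\chi_e$ are independent and centered, with
variance $(1-q_e)/q_e$. So $\EE f=1$ and $\EE f^2=\Lambda$, and the measure
$\mu(\omega)=P(\omega)\prod_tf(\omega_t)$ has mass $1$ and energy $\Lambda^T$.

Fix $i\in I$ and let $E_i$ be the set of links that end in $X_i$. Conditioning $f$ on the state
of these links keeps exactly the terms with $F\subseteq E_i$. Suppose that such an $F$ lies in
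the set (\ref{flag}) of the sequence $(i_1,\dots,i_p)$. A link of $\partial Y$ that ends in $X_i$
belongs to $\partial(X_i\cap Y)$. Hence $F\cup\partial X_i$ lies in the set of the sequence
$(i,i_1,\dots,i_p)$. The surviving family is thus closed under adding and removing links of
$\partial X_i$. The conditional expectation therefore has the factor
$\prod_{e\in\partial X_i}(1+\chi_e)$, which vanishes unless all of $\partial X_i$ fails.

Let $g$ be a function of the views of the nodes of $X_i$ at time $T$ that vanishes when none of
these nodes is informed. We show that $\sum_\omega\mu(\omega)g=0$, which implies (\ref{wit}). For
$T=0$ we have $g=0$. For $T>0$, the function $g$ depends on $\omega_T$ only through $E_i$,
because $s\notin X_i$. We may then replace $f(\omega_T)$ by its conditional expectation, and
only the values $\omega_T\supseteq\partial X_i$ remain. For each of them, $g$ is a function of
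the same kind at time $T-1$. Induction completes the proof. \eop

\stm{Lemma (L3)} If $|I|=2$, then for every $T$ there is an $I$-witness of length $T$ and energy
at most $(4N^2/\pi_I)^T$.
\prf Let $I=\{1,2\}$. Take an optimal cover $\mathcal{X}$ with core $Z$, and put
$F_X=\partial X\cup\partial Z$, so that $q(F_X)\ge\pi_I$. Unions of runs are taken round by round.

We construct runs $\omega^1,\dots,\omega^r$ of length $T$, with $r\le(2N)^T$, and labels
$X^0,\dots,X^r\in\mathcal{X}$, with $a_1\in X^0$ and $a_2\in X^r$. Each $\omega^j_t$ will be
contained in some $F_X$, and for every run $\eta$ and all $0<j<r$ we will have
\begin{equation}\label{chain}
X^0\subseteq U_T(\omega^1\cup\eta),\qquad
X^j\subseteq S_T(\omega^j\cup\eta,\,\omega^{j+1}\cup\eta),\qquad
X^r\subseteq U_T(\omega^r\cup\eta).
\end{equation}
For $T=0$ take $r=1$ and the two labels provided by (C2).

To pass from $T$ to $T+1$, consider $\omega^j$ with its labels $X=X^{j-1}$ and $X'=X^j$. Every
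link of $F_X\setminus\partial Z$ ends outside $Z$. Go from $F_X$ down to $\partial Z$ by removing
the links that end at one node at a time, and then go up to $F_{X'}$ in the same way. This
produces fewer than $2N$ sets. Replace $\omega^j$ by its extensions by these sets, in this order.

Two consecutive extensions of $\omega^j$ differ only in the last round, on links that end at one
node $v\notin Z$. The views can then differ only at $v$, and also at $s$ if $v$ is an actuator.
Label the pair by a member of $\mathcal{X}$ that omits $v$. By (C1), it satisfies (\ref{chain}).

The last extension of $\omega^j$ and the first extension of $\omega^{j+1}$ both use $F_{X^j}$. In
the new round no packet enters $X^j$ from outside, and by (C1) no report does. So this pair can
keep the label $X^j$. The two end labels are kept for the same reason. This completes the
construction.

Choose $\kappa_j\in\{1,2\}$ with $a_{\kappa_j}\in X^j$, $\kappa_0=1$ and $\kappa_r=2$. Let $P_j$
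be the law of $\omega^j\cup\eta$ when $\eta$ has law $P$, and define
\[
\mu=\sum_{j=1}^r(\kappa_j-\kappa_{j-1})P_j .
\]
Its mass is $1$. Let $g$ be the indicator of an informed view of $a_1$, and put
$g^j=g(\omega^j\cup\eta)$. Summation by parts and (\ref{chain}) give
\[
\sum_{j=1}^r(\kappa_j-\kappa_{j-1})g^j=g^1+\sum_{0<j<r,\ \kappa_j=1}(g^{j+1}-g^j)=0 .
\]
The same holds for $a_2$, starting from the other end, so $\mu$ is a witness. Finally, $P_j$ is
$P$ conditioned on the failures listed in $\omega^j$. Its energy is therefore
$\prod_tq(\omega_t^j)^{-1}\le\pi_I^{-T}$. The square root of the energy is a norm, so the energy
of $\mu$ is at most $r^2\pi_I^{-T}$. \eop

\stm{Lemma (L4)} Let $\mu$ be an $I$-witness of length $T$ and cost $K$, and let $0<t<T$. Then
there is an $I$-witness of length $t$ and cost at most $K-D_{T-t}(I)$ whose support consists of
prefixes of runs in the support of $\mu$. In particular,
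\[
D_T(I)\ge D_t(I)+D_{T-t}(I).
\]
\prf Split each run into its prefix of length $t$ and its tail, which is a run of length $T-t$.
For each value $h$ of the controller's view at time $t$, let $\Omega_h=\{\omega:h_s^t=h\}$.

Suppose $\mu(\Omega_h)\neq0$. We claim that the image of $\mu|_{\Omega_h}/\mu(\Omega_h)$ under
the tail map is a witness. The final view of $a_i$ in the tail is obtained from $h_{a_i}^T$ by
cutting the nesting at time $t$. If this tail view is informed, then $h_s^t$ is nested in
$h_{a_i}^T$. Consequently, the runs of $\Omega_h$ with a given informed tail view form a union of
sets $\{h_{a_i}^T=h'\}$ with $h'$ informed. That union has mass zero, which proves the claim.

It follows that some run of $\Omega_h$ in the support of $\mu$ has a tail of cost at least
$D_{T-t}(I)$. Its prefix has cost at most $K-D_{T-t}(I)$. Put the mass $\mu(\Omega_h)$ on this
prefix, and do so for every $h$ with $\mu(\Omega_h)\ne0$.

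The resulting measure has mass $1$. Since $h_s^t$ determines $h_{a_i}^t$, it gives each value of
$h_{a_i}^t$ the same mass as $\mu$ does. For an informed value and $i\in I$ this mass is zero,
because $h_{a_i}^t$ is nested in $h_{a_i}^T$. \eop

\stm{Lemma (L5)} For every nonempty $I$,
\[
\lim_{T\to\infty}D_T(I)/T\ \ge\ -\ln\pi_I .
\]
\prf Write $D_T=D_T(I)$ and $\gamma=-\ln\pi_I$. The sequence $D_T$ is superadditive by Lemma L4,
and $D_T\le Tc(E)$. So $D_T/T$ has a finite limit $D$.

\noindent a) Call two runs \emph{adjacent} if some $a_i$, $i\in I$, has the same final view in
both. The restriction of a witness to a connected component of its support still gives mass zero
to the informed views in (\ref{wit}). Some component has nonzero mass. After restricting to it
and rescaling, we obtain a witness with connected support and no larger cost.

Let $\mu$ be such a witness, of length $T$. For each $i\in I$ the uninformed views of $a_i$ carry
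mass $1$. So the support contains a run $\omega^{(i)}$ that leaves $a_i$ uninformed. A
\emph{track} is one of the sequences $Y_t=U_t(\omega^{(i)})$, or one of the sequences
$Y_t=S_t(\omega,\omega')$ with $\omega,\omega'$ adjacent runs of the support. The run of the
track is $\omega^{(i)}$ or $\omega$, respectively.

Let $Z_t(\mu)$ be the set of nodes whose view at time $t$ is uninformed and is the same in all
runs of the support. By connectedness, $Z_t(\mu)$ is the intersection of the sets $Y_t$ over all
tracks. In particular it is nonincreasing in $t$.

\noindent b) Suppose that $Z_t(\mu)=Z$ for all $t\in[t_0,T]$. We show that the cost of $\mu$ is at
least $\gamma(T-t_0-N)$.

Let $t_0<t\le T$, and let $e\in\partial Z$ go from $v'$ to $v$. Some track has
$v'\notin Y_{t-1}$, and it has $v\in Y_t$. By Proposition P1, $e$ fails in round $t$ of the run
of that track. The view of $v$ at time $t$ shows this failure and is common to the whole
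support. Hence $\partial Z\subseteq\omega_t$ for every run $\omega$ of the support.

From each track choose the set $Y_t$, $t\in[t_0,T]$, that minimizes
$c(\partial Y_t\cup\partial Z)$. The chosen set lies between $Z$ and $Y_{t_0}$, so the chosen sets
have intersection $Z$. Each of them contains $Y_T$, and hence some $a_i$ with $i\in I$. Together
with Proposition P1 b), this gives (C1). The tracks $U_t(\omega^{(i)})$ give (C2). The chosen sets
thus form an $I$-cover with core $Z$. By (\ref{pi}), one track satisfies
\[
c(\partial Y_t\cup\partial Z)\ge\gamma\qquad\text{for all }t\in[t_0,T].
\]
This track shrinks at most $N$ times. In every other round $t>t_0$, Proposition P1 shows that
$\partial Y_t$ fails in its run, and so does $\partial Z$. That run therefore costs at least
$\gamma(T-t_0-N)$.

\noindent c) It remains to find a time scale on which b) applies. Fix an integer $R\ge2$ and put
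$T_p=R^pT_0$ for $0\le p\le N$. Let $\mu_N$ be a witness of length $T_N$ and cost $D_{T_N}$, with
connected support. For $p=N-1,\dots,1$, obtain $\mu_p$ of length $T_p$ from $\mu_{p+1}$ by
applying Lemma L4 and passing to a component. As $T_0\to\infty$, the cost of $\mu_p$ is at most
\[
D_{T_N}-\sum_{j=p}^{N-1}D_{T_{j+1}-T_j}=DT_p+o(T_0).
\]
The support of $\mu_p$ consists of prefixes of runs in the support of $\mu_{p+1}$. Hence
\[
Z_{T_0}(\mu_1)\supseteq Z_{T_1}(\mu_1)\supseteq Z_{T_1}(\mu_2)\supseteq Z_{T_2}(\mu_2)
\supseteq\dots\supseteq Z_{T_N}(\mu_N).
\]
These are subsets of $V\setminus\{s\}$, so at most $N-1$ of the inclusions are strict. Thus
$Z_{T_{p-1}}(\mu_p)=Z_{T_p}(\mu_p)$ for some $p$, and b) gives
\[
\gamma(T_p-T_{p-1}-N)\le DT_p+o(T_0).
\]
Dividing by $T_p$ and letting $T_0\to\infty$, we get $D\ge\gamma(1-1/R)$. Since $R$ is arbitrary,
$D\ge\gamma$. \eop

\stm{Lemma (L6)} Let $\mathcal{R}_i\subseteq\mathbb{C}^n$ be the reachable subspace of $(A,B_i)$,
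and let $\mathcal{G}_\lambda$ be the generalized eigenspace of $\lambda$. Suppose that every
eigenvalue with $|\lambda|\ge1$ satisfies
\begin{equation}\label{span}
\mathcal{G}_\lambda=\sum_{J:\ |\lambda|^2\pi_J<1}
\Big(\mathcal{G}_\lambda\cap\bigcap_{i\in J}\mathcal{R}_i\Big).
\end{equation}
Then the plant is stabilizable with every delay $d$.
\prf By (\ref{span}), the identity matrix is a finite sum $\Pi_0+\sum_\alpha\Pi_\alpha$ of the
following kind. The matrix $\Pi_0$ is the spectral projection onto the stable subspace. Each
$\Pi_\alpha$ maps into $\mathcal{G}_{\lambda_\alpha}\cap\bigcap_{i\in J_\alpha}\mathcal{R}_i$,
where $|\lambda_\alpha|\ge1$ and $|\lambda_\alpha|^2\pi_{J_\alpha}<1$. By Lemma L5 we can fix
one $T$ such that
\begin{equation}\label{margin}
D_T(J_\alpha)>2T\ln|\lambda_\alpha|\qquad\text{for all }\alpha .
\end{equation}
Let $(g_{\alpha,i})_{i\in J_\alpha}$ be the rules of length $T$ given by Proposition P2.

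The controller knows the applied inputs from the reports. By detectability, it can run an
observer whose error has bounded second moment. Divide time into frames of $M=T(L+d-1)+n$ slots,
where $L$ will be chosen below. Let $x$ and $\hat x$ be the state and its estimate at the start
of a frame.

A frame begins with $T$ rounds of $L+d-1$ slots each, and the views start afresh. In each of the
first $L$ slots of a round, every node sends on all its links the view that it had at the start
of the round. An informed node attaches $\hat x$. A link counts as failed in the round if all $L$
copies are lost. Together with the reports, this reproduces the views $h_v^t$ of a run $\omega$.
Each run now has probability at most $e^{-Lc(\omega)}$.

In the last $n$ slots, actuator $a_i$ applies inputs that displace the final state by
\[
-\mathrm{Re}\sum_{\alpha:\ i\in J_\alpha}g_{\alpha,i}\,A^M\Pi_\alpha\hat x .
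\]
This vector lies in its real reachable subspace, so the inputs can be taken linear in it. It is
zero when $a_i$ is uninformed. The state at the end of the frame is $x^+=H\hat x+\rho$, where
\[
H=\mathrm{Re}\Big[A^M\Pi_0+\sum_\alpha\Big(1-\sum_{i\in J_\alpha}g_{\alpha,i}\Big)A^M\Pi_\alpha\Big].
\]
The term $\rho$ collects $A^M(x-\hat x)$ and the process noise. Its second moment is bounded
uniformly over the frames.

The rules and the number of runs do not depend on $L$. As $L\to\infty$, we therefore have
\[
\EE\Big|1-\sum_{i\in J_\alpha}g_{\alpha,i}\Big|^2=O\big(e^{-LD_T(J_\alpha)}\big),\qquad
\|A^M\Pi_\alpha\|^2=O\big(L^{2n}|\lambda_\alpha|^{2TL}\big),\qquad A^M\Pi_0\to0 .
\]
By (\ref{margin}) we can fix $L$ so that $\EE\|H\|^2\le1/4$. Since $H$ is independent of $\hat x$,
\[
(\EE|x^+|^2)^{1/2}\le\tfrac12(\EE|x|^2)^{1/2}+\text{const}.
\]
The second moment of the state is thus bounded at the ends of the frames. Within a frame the
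inputs are linear in $\hat x$ with bounded coefficients, so all states and inputs have bounded
second moments. \eop

\medskip
To verify (\ref{span}) we use the Hautus test in the following form. If a set $J$ of actuators
meets $I(\ell)$ for every left eigenvector $\ell$ of $\lambda$, then
$\mathcal{G}_\lambda\subseteq\sum_{i\in J}\mathcal{R}_i$. Since the $\mathcal{R}_i$ are
$A$-invariant, this gives
\begin{equation}\label{hautus}
\mathcal{G}_\lambda=\sum_{i\in J}(\mathcal{G}_\lambda\cap\mathcal{R}_i).
\end{equation}
Note also that passing to the $d$-fold network replaces every $\pi_I$ by $\pi_I^d$.

\stm{Theorem (Nested cuts)} Let the network be any directed graph. Suppose that $|I(\ell)|\le2$
for every mode, as is the case when $m=2$.
\\ 1) If $|\lambda|^2\pi_{I(\ell)}<1$ for every mode, then the plant is stabilizable with every delay.
\\ 2) If the plant is stabilizable with delay $d$, then $|\lambda|^2\pi_{I(\ell)}<(2N)^{2/d}$ for
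every mode.
\\ In particular, if $|\lambda|^2\pi_{I(\ell)}>1$ for some mode, then the plant is not
stabilizable once $d$ is large enough.
\prf
\\ 1) Fix an eigenvalue with $|\lambda|\ge1$. None of its sets $I(\ell)$ is empty, because
$\pi_\emptyset=1$. Let $J$ be their union. A generic left eigenvector of $\lambda$ has
$I(\ell)=J$, so $|J|\le2$ and $|\lambda|^2\pi_J<1$.

If $I(\ell)=J$ for all left eigenvectors of $\lambda$, then (\ref{hautus}) applied to each
singleton of $J$ gives $\mathcal{G}_\lambda\subseteq\bigcap_{i\in J}\mathcal{R}_i$. Otherwise,
let $J'$ consist of those $i$ for which $\{i\}$ is one of the sets $I(\ell)$. Then $J'$ is
nonempty and meets every $I(\ell)$, and $|\lambda|^2\pi_i<1$ for $i\in J'$. Apply (\ref{hautus})
to $J'$. In both cases (\ref{span}) holds, and Lemma L6 applies.
\\ 2) Use Lemma L1. If $|I(\ell)|=2$, Lemma L3 on the $d$-fold network gives
$\Lambda=4N^2\pi_{I(\ell)}^{-d}$. If $|I(\ell)|\le1$, Lemma L2 gives
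$\Lambda=\pi_{I(\ell)}^{-d}$, where for $I(\ell)=\{i\}$ we take a set $X_i$ that attains $\pi_i$.
\eop

\medskip
Consider a scalar plant with two actuators. By this theorem, the supremum of the values of
$|\lambda|^2$ that can be stabilized with every delay is exactly $1/\pi_{\{1,2\}}$. In the first
example of Proposition P3 it equals $\theta^{-5}$. One actuator alone achieves $\theta^{-4}$,
and the ordinary cut bound is $\theta^{-6}$. Proposition P3 also shows that adding a second
actuator to the better one multiplies the logarithm of this limit by at most $3/2$, and that
$3/2$ is attained.

\stm{Theorem (Reciprocal links)} Suppose that the links come in opposite pairs with equal loss
probabilities. Let the number of actuators and the sets $I(\ell)$ be arbitrary.
\\ 1) If every mode has an $i\in I(\ell)$ with $|\lambda|^2\pi_i<1$, then the plant is
stabilizable with every delay.
\\ 2) If the plant is stabilizable with delay $d$, then every mode satisfies
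\begin{equation}\label{add}
|\lambda|^{2d}<1+\sum_{i\in I(\ell)}\big(\pi_i^{-d}-1\big).
\end{equation}
In particular, $|\lambda|^2\pi_i<m^{1/d}$ for some $i\in I(\ell)$.
\\ 3) Condition (\ref{add}) is also sufficient when $d=1$, the network is the star that joins $s$
to each actuator by one pair of links, and the plant is scalar with all $B_i=1$.
\prf
\\ 1) Apply (\ref{hautus}) to $J=\{i:|\lambda|^2\pi_i<1\}$, and then Lemma L6.
\\ 2) The function $\delta(X)=c(\partial X)$ is now the cut function of an undirected graph. It
satisfies
\[
\delta(X\cap Y)+\delta(X\cup Y)\le\delta(X)+\delta(Y),\qquad
\delta(X\setminus Y)+\delta(Y\setminus X)\le\delta(X)+\delta(Y).
\]
For $i\in I(\ell)$, let $X_i$ be minimal under inclusion among the sets that attain $\pi_i$.

If $a_j\in X_i$, then $\delta(X_i\cup X_j)\ge\delta(X_i)$. By the first inequality, $X_i\cap X_j$
attains $\pi_j$, and so $X_j\subseteq X_i$. If $a_j\notin X_i$ and $a_i\notin X_j$, the second
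inequality shows that $X_i\setminus X_j$ attains $\pi_i$, and so $X_i\cap X_j=\emptyset$. The
maximal sets among the $X_i$ are therefore pairwise disjoint.

Apply Lemma L2 to the $d$-fold network, assigning to each actuator the maximal set that contains
it. Every nonempty set (\ref{flag}) is then the cut $\partial X$ of one maximal set, and these
cuts are disjoint. Hence
\[
\Lambda=1+\sum_{X\text{ maximal}}\big(q(\partial X)^{-d}-1\big),
\]
which is at most the right-hand side of (\ref{add}). Lemma L1 gives (\ref{add}). The last
assertion follows, since $|\lambda|\ge1$ rules out $I(\ell)=\emptyset$.
\\ 3) Here $\pi_i$ is the loss probability of the link $s\to a_i$. Put
$\Lambda=1+\sum_i(\pi_i^{-1}-1)$, and let $\nu_{i,k}$ indicate delivery on that link. Use the
static uncoded law $u_{i,k}=-\nu_{i,k}\lambda\hat x_k/(\pi_i\Lambda)$, where $\hat x_k$ is the
estimate from an observer. The factor $1-\sum_i\nu_{i,k}/(\pi_i\Lambda)$ has mean $1/\Lambda$ and
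variance $(\Lambda-1)/\Lambda^2$. Its second moment is $1/\Lambda$, so the loop is stable when
$\lambda^2<\Lambda$. \eop

\stm{Theorem (Hardness)} Consider scalar plants with two actuators, over directed networks with
rational data. It is NP-hard to distinguish the instances that are stabilizable with no delay
$d\ge1$ from those that are stabilizable with every delay.
\prf The following problem is NP-complete \cite{Dahlhaus}. Given an undirected graph with three
terminals and an integer $b$, decide whether the nodes can be split into three parts, one
containing each terminal, with at most $b$ edges between different parts. Let $b^*$ be the
minimum number of such edges. Let $M-1$ be the total number of edges, so that $b^*<M$. We may
assume $0\le b<M$.

Call the terminals $s,a_1,z$ and add a node $a_2$. Use weights as in Proposition P3. Replace each
edge by two opposite links of weight $1$. Add links $s\to a_1$ and $s\to a_2$ of weight $M$, and
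links $z\to a_1$ and $z\to a_2$ of weight $2M$. We claim that $\pi_{\{1,2\}}=\theta^{M+b^*}$.

Let $V_0\ni s$, $V_1\ni a_1$, $V_2\ni z$ be an optimal partition. The cover
$\{V_1\cup V_2,\ V_2\cup\{a_2\}\}$ has core $Z=V_2$. For its first member,
$\partial X\cup\partial Z$ consists of the heavy link $s\to a_1$ and one link for each crossing
edge. Its weight is $M+b^*$. For the second member the weight is at most $M+b^*$.

Conversely, take a cover in which all sets $\partial X\cup\partial Z$ have weight less than $2M$.
Every member contains an actuator, and so it must contain $z$. A member that omits $s$ contains
only one actuator. Let $X$ be a member that contains $a_1$ and not $s$. The corresponding member
for $a_2$ omits $a_1$. Thus $s\notin X$, $a_1\in X\setminus Z$ and $z\in Z$. The set
$\partial X\cup\partial Z$ contains the heavy link $s\to a_1$. It also contains one link for each
edge that crosses the partition $(V\setminus X,\ X\setminus Z,\ Z)$. Its weight is therefore at
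least $M+b^*$, which proves the claim.

Now set $\theta=(2N)^{-4}$, $A=\lambda=(2N)^{2(M+b)+1}$ and $B_1=B_2=C=1$. These data have
polynomial length, and
\[
\lambda^2\pi_{\{1,2\}}=(2N)^{4(b-b^*)+2}.
\]
If $b^*\le b$, this is at least $(2N)^2$. If $b^*>b$, it is less than $1$. By the theorem on
nested cuts, the plant is stabilizable with no delay in the first case and with every delay in
the second. \eop

\medskip
Two questions remain open. For a fixed delay, the theorems leave in general a gap of a factor
$(2N)^{2/d}$ or $m^{1/d}$ in $|\lambda|^2$. For non-reciprocal networks in which three or more
actuators affect the same mode, Lemma L6 gives a sufficient condition and Lemmas L1 and L2 give
a necessary one. We do not claim that these two conditions meet.

\end{document}
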